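# Task Allocation Below the Noise Level: A Square-Root Law for Ants with Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A colony of $n$ identical ants must match the unknown demands of $k$ tasks without communicating. In every round each ant receives one independent bit per task, which reads `lack` with probability $1/(1+e^{-\Delta/w})$. Here $\Delta$ is the deficit of the task and $w$ is the width of the noise. Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva introduced this model, and their guarantees on the regret per round and task are of order $w$ or larger. We show that the right scale for ants with small memory is $\sqrt w$.

Suppose that $w\ge\ln^3n$, that every demand exceeds a large constant times $w$, and that the demands sum to at most $n/2$. We give a self-stabilizing algorithm with $O(k\log n)$ states whose expected regret per round, over a polynomial horizon of very large degree, is $O(k\sqrt w\log^2n)$. If $w\ge n^c$ and all demands are at least $n^cw$ for a constant $c>0$, then $O(k)$ states with polynomially small transition probabilities give regret $kw^{1/2+c}$.

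Conversely, already for one task, every $S$-state algorithm that handles two nearby demands from all initial configurations within horizon $T$ has regret at least $\sqrt w/(S^{O(1)}\ln(nT))-1$, whatever its transition probabilities. We also prove that small regret forces the deficit to return to size $\Omega(w/S)$, and we bound how rare these bursts can be.

## 1 Introduction

An ant colony divides its workers among tasks although no worker can count how many are needed or how many are present. All a worker senses is a stimulus, and the stimulus is least informative when the allocation is nearly right. Dornhaus et al. [5] model this by a sigmoid: when the deficit is much smaller than the noise width $w$, each ant sees an almost fair coin. They measure an allocation by its regret, the sum of the absolute deficits, and ask how the best regret depends on the noise.

Their answer is linear in $w$. Their constant-memory algorithm keeps the load oscillating across the whole zone of unreliable feedback, whose width is $\Theta(w\log n)$. With $O(\log\log n)$ bits, their second algorithm saves a factor $\log n$. They also prove a matching lower bound for constant memory, in whose proof the transition probabilities do not depend on $n$.

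Can a colony be much more accurate than the senses of its members?

The obvious attempt fails. Suppose that each ant occasionally reads one bit and then works if and only if the bit is `lack`. For one task with demand $d$ the load fluctuates little, but it settles where the probability of `lack` is about $d/n$. This is at distance about $w\ln((n-d)/d)$ from the demand. To remove such a bias, the ants need reliable feedback, and reliable feedback requires a large deficit.

Large deficits are cheap if they are rare. An ant with little memory, however, cannot count the rounds until the next one is due. Our Algorithm Restless Ant produces rare bursts through an instability. The ants attached to a task slowly turn from correcting the deficit to amplifying it. At some point the equilibrium breaks, and the direction in which it breaks reveals the sign of a bias that no single ant could detect. The burst also restores stability. The resulting regret is about $\sqrt w$ per task.

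We then show that no algorithm with small memory does substantially better. Roughly speaking, a colony reacts to a small change of demand only if at some time about $w$ of its ants act randomly. These ants cause fluctuations of size $\sqrt w$, and small automata cannot confine their randomness to a small fraction of the time.

Together, the two results determine the optimal regret for one task up to polylogarithmic factors, for ants with polylogarithmically many states and a large polynomial horizon. If $w=n^{\Omega(1)}$, then improving the exponent $1/2$ takes $\Omega(\log n)$ bits per ant. These results concern accuracy in the long run. Our algorithm converges far more slowly than those of [5].

### 1.1 Related work

Cornejo et al. [4] introduced task allocation with exact binary feedback and reached every demand up to one ant. The noisy model is due to [5], whose regret bounds are, to our knowledge, the best previous ones. Other variants allow gossiping [13] or measure the cost of switching tasks [14].

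The joint accounting of states and smallest transition probability comes from Lenzen et al. [10]. Gilbert and Newport [6] find a threshold in these two parameters for the beeping model. Hellman and Cover [7] showed that an automaton with few states cannot distinguish two similar coins, and their machines exploit rare extreme observations. These ideas lie behind Theorem 3.4 and our alarms.

The fast and slow dynamics of our algorithm are those of a classical relaxation oscillator. Provoking an oscillation in order to calibrate a controller goes back at least to Åström and Hägglund [2]. Self-tuning towards a bifurcation is studied by Moreau and Sontag [11].

For the lower bound, the intuition that few states make a poor timer is that of Aldous and Shepp [1]. The form we need is a discrete version of an inequality of Kós [8], and we follow his method, which builds on a construction of Halász. We also use an inequality of Boyd and Doyle [3] and a finite-time relative of O'Cinneide's perturbation theorem [12]. We include proofs of all three.

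## 2 Model

### 2.1 Notation and Assumptions

There are $n\ge3$ ants and $k$ tasks with positive integer demands $d^{(j)}$ such that $\sum_jd^{(j)}\le n/2$. The load $W_t^{(j)}$ is the number of ants working on task $j$ at time $t$, and $\Delta_t^{(j)}=d^{(j)}-W_t^{(j)}$ is the deficit.

An *algorithm* is a probabilistic automaton with $S\ge2$ states, which all ants run in synchronous rounds with independent random choices. The state of an ant determines whether it works, and on which task. Its next state depends only on its current state, its feedback and its random choices. The algorithm has *resolution* $p$ if all nonzero transition probabilities are at least $p$. A *configuration* lists the states of all ants.

### 2.2 Noisy feedback

In round $t$, independently for every ant and task $j$, the feedback is `lack` with probability $1/(1+\exp(-\Delta^{(j)}_{t-1}/w))$ and `overload` otherwise.

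In the notation of [5], $w=1/\lambda$, and the critical value $\gamma^*$ satisfies $\gamma^*\min_jd^{(j)}=w\ln(n^8-1)$. Their standing assumption $\gamma^*<1/2$ thus gives $d^{(j)}=\Omega(w\log n)$.

### 2.3 Regret metric

Let $r(t)=\sum_j|\Delta_t^{(j)}|$ and $R(T)=\sum_{t=0}^{T-1}r(t)$. Note that $r(t)\le2n$.

**Definition 2.1.** For given demands, an algorithm *has regret $\rho$ with horizon $T$* if $\mathbb E[R(T)]\le\rho T$ from every initial configuration.

By the Markov property, this implies $\mathbb E[R(t)]\le\rho T\lceil t/T\rceil$ for all $t$. The definition therefore includes self-stabilization and bounds the long-run regret by $\rho$.

## 3 Results and Discussion

### 3.1 High-Level Overview

Consider one task with unknown demand in $[n/4,n/2]$. Let $n^{\Omega(1)}\le w\le n/\ln n$, and let the horizon be a sufficiently large polynomial.

(i) With $O(\log n)$ states and constant resolution, the regret can be made $O(\sqrt w\log^2n)$. (Theorem 3.1)

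(ii) With polylogarithmically many states this is optimal up to polylogarithmic factors. With $n^{o(1)}$ states the regret is still at least $w^{1/2-o(1)}$. (Theorem 3.3)

(iii) With $o(\log n)$ states and constant resolution, the regret is at least $w^{1-o(1)}$. (Theorem 3.4)

### 3.2 Upper Bound

**Theorem 3.1.** *There is a constant $K_0$ such that the following holds for all large $n$, all $k$, and every power of two $K\in[K_0,n]$. Algorithm Restless Ant has $O(k\log n/\log K)$ states and resolution $1/K$. Whenever*
$$K^7\ln^2n\;\le\;w\;\le\;K^{-4}\min_jd^{(j)},$$
*it has regret $O(kK^3\sqrt w\log^2n)$ with a horizon of at most $n^{110}$.*

The algorithm depends on $n$, $k$ and $K$, but not on $w$ or the demands. We have not tried to optimize the horizon or $K_0$, which is also very large. Taking $K$ constant and $K=\Theta(n^{c^2/10})$, respectively, gives the following.

**Corollary 3.2.** *For large $n$ and with polynomial horizon:*

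1. *If $w\ge\ln^3n$ and all demands exceed a large constant times $w$ (for instance, if $\gamma^*<1/2$), then $O(k\log n)$ states and constant resolution give regret $O(k\sqrt w\log^2n)$.*
2. *If $n^c\le w\le n^{-c}\min_jd^{(j)}$ for a constant $c\in(0,1/2)$, then $O(k)$ states give regret $kw^{1/2+c}$.*

By the second part, the restriction on transition probabilities in the constant-memory lower bound of [5] cannot be dropped.

### 3.3 Lower Bounds

In both lower bounds, the algorithm may depend on $n$, on $w$, and on the pair of demands it has to handle.

**Theorem 3.3.** *There is a constant $C$ such that the following holds for $k=1$ and every $w$ and $d$. If an algorithm with $S$ states has regret $\rho$ with horizon $T$ for both demands $d$ and $d+\lceil\sqrt w\rceil$, then*
$$\rho\;\ge\;\frac{\sqrt w}{S^C\ln(nT)}-1 .$$

A polynomial dependence on $S$ is necessary. With $(w\log n)^{O(1)}$ states, a rarely activated ant can take $O(w^2\log n)$ samples, learn whether the deficit is positive, zero or negative, and act accordingly. This gives regret $O(1)$.

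Dornhaus et al. argue that oscillations are unavoidable with constant memory. The next theorem gives a quantitative form of this for every memory size and resolution.

**Theorem 3.4.** *Let $k=1$ and $4\mid n$. Suppose that an algorithm with $S$ states and resolution $p$ has regret $\rho\le n/16$, with any horizon, for both demands $n/4$ and $n/2$. Then for one of these demands the colony has a stationary distribution in which*
$$\mathbb P\Big[|\Delta|\ge\frac{w}{50S}\Big]\ge\frac{(p/2)^S}{25S}.$$
*In particular, $\rho\ge w(p/2)^S/(1250S^2)$.*

For $n^{\Omega(1)}\le w\le n$, regret $w^{1-\Omega(1)}$ therefore requires $S\log(2/p)=\Omega(\log n)$. For one task, Theorem 3.1 meets this bound for every $K$.

## 4 Algorithm Restless Ant - Theorem 3.1

Every task has a set of *members*, about three quarters of whom work at any time. A *calm* member works a little more when it senses a lack, which holds the load near the demand. The remaining bias vanishes if the number of members is $4/3$ times the demand, so the problem is to calibrate this number.

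Calm members slowly become *restless*, and restless members react with the opposite sign. When about half of the members are restless, the load runs away. It runs upwards if there are too many members and downwards if there are too few. The large deficit sets off *alarms*. These calm the restless members and occasionally correct the membership.

All sensing is done by *probes*. To probe a task, an ant reads its feedback round after round. If a bit differs from the first bit, the probe returns $0$. Otherwise, after each bit, the probe stops with probability $1/K$ and returns $+1$ for `lack` or $-1$ for `overload`.

Let $m=\lceil120\log n/\log K\rceil$. Let $\alpha$ and $\eta$ be $n^{-10}$ and $n^{-60}$, rounded down to powers of two, and let $\ell=\lceil\log(1/\eta)/\log K\rceil$.

---

**Algorithm Restless Ant** (see Theorem 3.1)

An ant is an idle non-member or a member of one task. A member is working or idle, and has $mood=+1$ (calm) or $mood=-1$ (restless). These data change only in line 5. Repeat forever:

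1. Make attempts, each lasting exactly $\ell$ rounds and succeeding w.p. $\eta$, until one succeeds.
2. Draw a type: *calming* w.p. $\alpha$, *ageing* w.p. $\alpha^2$, *membership* w.p. $\alpha^2$, and *work* otherwise.
3. A member lets $j$ be its task. A non-member draws $j$ uniformly from $\{1,\dots,2^{\lceil\log_2k\rceil}\}$ and returns to line 1 if $j>k$.
4. Probe task $j$ a total of $m+3$ times, and call the first three results $\sigma_1,\sigma_2,\sigma_3$. There is a *positive alarm* if the other $m$ results are all $+1$, and a *negative alarm* if they are all $-1$.
5. Act according to the type.
   - *Work:* a member becomes working w.p. $(12+2\cdot mood\cdot\sigma_1-\sigma_1\sigma_2\sigma_3)/16$ and idle otherwise.
   - *Calming:* on an alarm of either sign, a member becomes calm.
   - *Ageing:* a member becomes restless.
   - *Membership:* on a negative alarm, a member resigns. On a positive alarm, a non-member enlists as a calm idle member of $j$.

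---

An ant can draw $\log_2K$ random bits per round. Lines 1, 2 and 4 then each need one counter with $O(\log n/\log K)$ values, and they run one after another. Line 3 needs $O(k)$ states. This gives the claimed number of states and resolution.

**Analysis.** Activations are so rare that they do not overlap. We therefore study the *sequential process*, in each *step* of which a uniformly random ant executes lines 2 to 5 at the current loads. We imagine that every step draws probe results for every task, independently of the ant and the type. In this way each step has a well-defined alarm, or none, for each task. We consider $T_0=n^{50}$ steps from an arbitrary configuration.

Fix a task and drop its index. With $z=e^{\Delta/w}$, a probe returns $+1$ w.p. $z/(K+z)$ and $-1$ w.p. $1/(Kz+1)$. We call its mean the *signal*:
$$u=\frac{\sinh(\Delta/w)}{\cosh(\Delta/w)+B},\qquad B=\frac{K+1/K}2 .$$
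Equivalently, $\Delta=w\psi(u)$ with $\psi(u)=\operatorname{artanh}u+\operatorname{arsinh}(Bu/\sqrt{1-u^2})$. The function $\psi$ is odd and $\psi'\ge1$, so a step changes $u$ by at most $1/w$. For $|u|\le1/2$ we have $\psi'=O(K)$ and $|\psi'''|=O(K^3)$.

Suppose that there are $M\ge1$ members, $M_+$ calm and $M_-$ restless. A work step of a uniformly random member changes $\Delta$ in expectation by
$$a(u)=\frac{d-\Delta}M-\frac34-\frac{M_+-M_-}{8M}u+\frac{u^3}{16}=\delta-\kappa u+g(u),\tag{1}$$
where
$$\delta=\frac dM-\frac34,\qquad\kappa=\frac{M_+-M_-}{8M}+\frac wM\psi'(0),\qquad g(u)=\frac{u^3}{16}-\frac wM\big(\psi(u)-\psi'(0)u\big).$$
We call $\delta$ the *mismatch* and $\kappa$ the *stiffness*, and we set $\delta=\infty$ if $M=0$.

If $M<d/2$, then $\Delta>K^4w/2$, and so $u\ge1/4$. If $M\ge d/2$, then $w/M\le2K^{-4}$, and so $g'''=3/8+O(1/K)$ on $[-1/2,1/2]$. In this case, for large $K_0$ and $|u|\le1/2$,
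$$g(u)=(1\pm0.01)\frac{u^3}{16},\qquad g'(u)=(1\pm0.01)\frac{3u^2}{16},\qquad\kappa=\frac{M_+-M_-}{8M}\pm0.01.\tag{2}$$

An interval $J$ is *repelling* if there is a $u^*\in[-1,1]$ with $(u-u^*)a(u)\ge0$ for all $u\in J$. Put
$$\varepsilon=\frac{\ln n}{\sqrt w},\qquad b=5\varepsilon^{1/3},\qquad\tau=\frac{n^9}{\alpha},\qquad T_1=n^{48}.$$
Since $\varepsilon\le K^{-7/2}$, we have $30\varepsilon\le b\le1/(4K)$. The proofs of the following statements are in Appendix A. We begin with the good events.

**Claim 4.1.** *With probability $1-O(n^{-8})$, the following hold for all tasks during the first $T_0$ steps.*

1. *Positive alarms occur only if $u>1/K$, and negative alarms only if $u<-1/K$.*
2. *At most $3\alpha T_0$ steps are not work steps, and at most $3\alpha^2T_0$ are ageing or membership steps. Any $\tau$ consecutive steps contain at most $\ln n$ membership steps.*
3. *The signal never crosses an open interval of length $3\varepsilon$ upwards if $a(u)\le-\varepsilon$ at all steps of the crossing that lie in the interval. The same holds downwards with $a(u)\ge\varepsilon$.*
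4. *The signal never stays in a repelling interval for $n^4$ consecutive steps that are all work steps.*
5. *For $y\in\{0,b\}$, there are no $\tau$ consecutive steps with $u>y$ and $\delta\le y^3/10$, and none with $u<-y$ and $\delta\ge-y^3/10$.*
6. *Any $n^3/\alpha^2$ consecutive steps contain an alarm.*

A mismatch of $2\varepsilon$ already determines the direction of the bursts. This is what calibrates the membership.

**Claim 4.2.** *With probability $1-O(n^{-8})$, every task has $|\delta|\le3\varepsilon$ at all steps in $[T_1,T_0]$.*

The cubic term in (1) creates hysteresis: the signal returns only at a higher stiffness than the one at which it can leave.

**Claim 4.3.** *Assume the events of Claims 4.1 and 4.2. Let $y\in\{b,1/(2K)\}$ and $T_1\le t_1<t_2<t_3\le T_0$. Suppose that $|u|\ge2y$ at $t_1$ and $t_3$, and that $|u|\le y$ at $t_2$. Then $\kappa_s-\kappa_{s'}\ge y^2/16$ for some $s\in(t_1,t_2)$ and $s'\in(t_2,t_3)$.*

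Between bursts, the signal is of order $\varepsilon/\kappa$ at almost all steps, while $\kappa$ decreases steadily. Averaging over $\kappa$ costs a logarithm.

**Lemma 4.4.** *In the sequential process, every task satisfies $\mathbb E\sum_{t\le T_0}|\Delta_t|=O(T_0K^3\sqrt w\log^2n)$.*

## 5 The Square-Root Lower Bound - Theorem 3.3

From here on $k=1$, and the notation of Section 4 is used only in Appendix A. Let $P_L$ and $P_O$ be the transition matrices of an ant on `lack` and on `overload`. Put $P=(P_L+P_O)/2$ and $D=(P_L-P_O)/2$. The rows of $D$ sum to zero, and $|D|\le P$ entrywise. Given the configuration at time $t$, the ants move independently according to
$$P+\theta_tD,\qquad\theta_t=\tanh\frac{\Delta_t}{2w}.$$

We compare the colony with the *blind colony*, which starts in the same configuration $(x_1,\dots,x_n)$ and has $\theta\equiv0$. Let $f$ be the indicator of the working states. The blind load $W^0_t$ is a sum of independent Bernoulli variables with means $p_i(t)=P^tf(x_i)$. Let $v(t)$ be its variance.

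The first lemma implies that neither the mean error nor the variance of the blind colony can rise suddenly.

**Lemma 5.1.** *There is an $L=O(N^2)$ with $L\ge2N^2$ such that the following holds. Let $Q$ be an $N\times N$ stochastic matrix, and let $g(t)=\mu Q^th$ for real vectors $\mu$ and $h$. Then for $t\ge N^2$,*
$$|g(t)|\le\frac L{t+1}\sum_{s<t}|g(s)|.$$

The second lemma says that weak feedback moves the load only in proportion to the variance of the blind colony. We write $\preceq$ for stochastic domination.

**Lemma 5.2.** *There is a $\Lambda=S^{O(1)}\ln(T+2)$ such that the following holds if $\varepsilon\Lambda\le1$ and $t\le T$. There are probabilities $p_i^-\le p_i(t)\le p_i^+$ with*
$$\sum_i(p_i^+-p_i^-)\le4\varepsilon\Lambda\max_{s\le t}v(s)$$
*for which $W^-\preceq W_t\preceq W^+$ whenever the colony is driven by an adapted sequence with $|\theta_s|\le\varepsilon$. Here $W^\pm$ is a sum of independent Bernoulli variables with means $p_i^\pm$.*

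Choose $A$ somewhat smaller than $\sqrt w$. As long as the blind colony has mean within $A$ of $d$ and variance at most $A^2$, the real colony follows it under both demands. If this lasts for $T$ rounds, the colony fails on the second demand. If it ends earlier, then by Lemma 5.1 the colony has paid $A/S^{O(1)}$ per round on the way. The proofs are in Appendix B, and Theorem 3.4 is proved in Appendix C.

## 6 Conclusion and Open Problems

Given enough time, ants with logarithmically many states can allocate themselves with error about $\sqrt w$, although their feedback is nearly uninformative at that scale. With polylogarithmically many states and polynomial time, they can gain at most a further polylogarithmic factor.

The main open question is how short the horizon can be made while the regret stays near $\sqrt w$. We also do not know whether constantly many states suffice when $\gamma^*$ is a constant, since Corollary 3.2(2) needs $\gamma^*$ to be polynomially small. Finally, Theorem 3.3 concerns identical ants, and we do not know whether a colony of many different automata can beat it.

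## A Missing Proofs of Section 4 and Proof of Theorem 3.1

We call a probability *negligible* if it is $n^{-\omega(1)}$. Such probabilities survive union bounds over tasks, steps and intervals of deficits.

*Proof of Claim 4.1.* **Part 1.** If $u\le1/K$, a probe returns $+1$ w.p. at most $2/K\le K^{-1/2}$. A positive alarm then has probability at most $K^{-m/2}\le n^{-60}$. Negative alarms are symmetric, and a union bound applies. For later use, note that if $|u|\ge1/4$, then an alarm has probability at least $4^{-m}\ge1/n$, as $K_0$ is large.

**Part 2.** This follows from Chernoff bounds and $\tau\alpha^2\le1/n$.

**Part 3.** Let $Y\in\{-1,0,1\}$ be the change of $\Delta$ in a step with $a(u)\le-\varepsilon$. Only work steps of members and resignations change $\Delta$. Hence $\mathbb EY\le-\varepsilon M/(2n)$ and $\mathbb EY^2\le M/n$, which gives
$$\mathbb Ee^{\varepsilon Y/2}\le1+\tfrac\varepsilon2\mathbb EY+\tfrac{\varepsilon^2}4\mathbb EY^2\le1.$$
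A forbidden crossing contains a run of such steps during which $\Delta$ grows by at least $3\varepsilon w-2\ge\varepsilon w$. For a fixed first step, the maximal inequality bounds the probability of this by $e^{-\varepsilon^2w/2}=e^{-(\ln n)^2/2}$, which is negligible. The other direction is the same.

**Part 4.** Let $\Delta^*$ be $w\psi(u^*)$ truncated to $[d-n,d]$. A work step changes $\Delta$ w.p. at least $1/(16n)$. While the signal is in the repelling interval, $(\Delta-\Delta^*)^2$ therefore grows in expectation by at least $1/(16n)$ per work step. This quantity is at most $n^2$, so
$$\text{the expected exit time is at most }16n^3\text{ work steps.}\tag{3}$$
By repeated use of Markov's inequality, staying for $n^4$ steps has probability $e^{-\Omega(n)}$.

**Part 5.** In both cases $M\ge d$, so (2) applies. By symmetry, consider $u>y$ and $\delta\le y^3/10$. With probability $1-o(1)$, the next $n^8/\alpha$ steps contain no ageing or membership step. Condition on this.

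On $(y,1/4)$ we have
$$\Big(\frac{a(u)}u\Big)'=\frac{ug'(u)-g(u)-\delta}{u^2}\ge\frac{u^3/10-\delta}{u^2}\ge0,$$
so this interval is repelling for every stiffness. By (3), w.p. at least $1/2$ the signal is outside it within $n^4$ steps and before any calming step. If then $u\ge1/4$ and some member is restless, the next step calms a restless member w.p. at least $\alpha/n^2$. So after $O(n^6/\alpha)$ expected steps, either $u\le y$ or $M_-$ has decreased. After $O(n^7/\alpha)$ expected steps, either $u\le y$ or $M_-=0$.

If $M_-=0$, then (1) gives $a(u)\le\delta-u/16\le0$ on $(y,1)$. By (3), the signal then reaches $u\le y$ in $O(n^3)$ expected steps. Altogether, from any start, $u\le y$ occurs within $n^8/\alpha$ steps w.p. at least $1/2$. Failing $n$ times in a row has negligible probability.

**Part 6.** As long as there is no alarm, $M$ is constant and nobody is calmed. Except with negligible probability, every ant makes an ageing step within $n^2/\alpha^2$ steps, after which all members are restless. If $M<d/2$, then $u\ge1/4$. Otherwise $\kappa<0$, so $a$ is increasing on $(-1/4,1/4)$ and this interval is repelling. In both cases, using (3), each further stretch of $n^4+1$ steps contains an alarm w.p. at least $1/(2n)$. □

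*Proof of Claim 4.2.* Assume the events of Claim 4.1. Call a task *crowded* if $\delta\le-2\varepsilon$ and *short* if $\delta\ge2\varepsilon$.

Consider a period throughout which the task is crowded. By Part 5 with $y=0$, if the period lasts $\tau$ steps, then $u\le0$ at one of them. By (1) and (2), $a\le-\varepsilon$ on $(0,3\varepsilon)$. By Part 3, the signal then stays below $3\varepsilon<1/K$ for the rest of the period. So all alarms after the first $\tau$ steps are negative, and by Part 2 the period contains at most $\ln n$ enlistments.

The same argument applies to short periods, because $u\le0$ implies $M\ge d$, so that (2) is available. After the first $\tau$ steps of a short period all alarms are positive, and the period contains at most $\ln n$ resignations.

For $M\ge d/2$, a change of membership alters $\delta$ by $O(1/d)$, and $(\ln n)/d=o(\varepsilon)$. Hence, once a task has been non-crowded, it has $\delta\ge-3\varepsilon$ from then on. Once it has been non-short, it has $\delta\le3\varepsilon$ from then on. It remains to bound the initial periods.

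Given the past and the alarm, a negative alarm causes a resignation w.p. at least $\alpha^2/n^2$ if a member exists. A positive alarm causes an enlistment with at least the same probability if a non-member exists. Except with negligible probability, any $n^4/\alpha^2$ successive opportunities of one kind thus cause more than $n$ changes. By Part 6, no crowded period lasts longer than $T'=\tau+n^7/\alpha^4$ steps.

After step $T'$ every task has $M\le3d/2$, so there is always a non-member. An initial short period therefore ends by step $2T'<T_1$. □

*Proof of Claim 4.3.* We have $|\delta|\le3\varepsilon$ and $y^3\ge125\varepsilon$. By symmetry, we may treat each of the two passages as lying on the positive side.

If $\kappa<3y^2/16$, then on $(1.9y,2y)$,
$$a(u)\ge-3\varepsilon+1.9\,(0.99\cdot3.61-3)\,y^3/16\ge\varepsilon.$$
By Part 3 of Claim 4.1, the inward passage contains a step $s$ with $\kappa_s\ge3y^2/16$.

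If $\kappa>2y^2/16$, then on $(y,1.1y)$,
$$a(u)\le3\varepsilon-(2-1.01\cdot1.21)\,y^3/16\le-\varepsilon.$$
So the outward passage contains a step $s'$ with $\kappa_{s'}\le2y^2/16$. □

*Proof of Lemma 4.4.* Stop the process as soon as a property in Claim 4.1 or 4.2 is violated. The steps lost in this way and the first $T_1$ steps contribute $O(T_0)$ in expectation. Below we consider only the remaining steps.

Call a step *settled* if the $n^4$ preceding steps are work steps after $T_1$, and $|u|<2b$ holds at these steps and at the step itself.

**Unsettled steps.** An *excursion* starts when $|u|\ge2b$ and ends when next $|u|\le b$. As $3\varepsilon\le b^3/10$, it lasts at most $\tau$ steps by Part 5. By Claim 4.3, the stiffness decreases at some point between the starts of two excursions, which requires an ageing or membership step. By Part 2, there are
$$O\big(\alpha^2T_0(\tau+n^4)+\alpha T_0n^4\big)=O(T_0/n)$$
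unsettled steps. They contribute $O(T_0)$.

**The signal at a settled step.** We show that
$$\kappa>0\qquad\text{and}\qquad|u|\le\frac{250\,\varepsilon}{\max(\kappa,b^2)}.\tag{4}$$
If $\kappa\le0$, then $a$ is increasing on $(-2b,2b)$, which contradicts Part 4. If $0<\kappa\le b^2$, then $|u|<2b=250\varepsilon/b^2$.

If $\kappa>b^2$, then $a(u)\le3\varepsilon-\kappa u/2\le-\varepsilon$ on $(8\varepsilon/\kappa,2b)$. By Part 4, the signal was at most $8\varepsilon/\kappa$ at some point in the last $n^4$ steps. By Part 3, it is still at most $8\varepsilon/\kappa+3\varepsilon\le9\varepsilon/\kappa$. The negative side is symmetric.

**The distribution of the stiffness.** A *burst* starts when $|u|\ge1/K$ and ends when next $|u|\le1/(2K)$. A *lull* is a maximal stretch outside the bursts. Since $2b\le1/(2K)$, all settled steps lie in lulls.

A lull has no alarms. So $M\in[d,3d/2]$ is constant during it, and $\kappa$ changes only by dropping by $1/(4M)$ when a calm member ages. If $\kappa>0$, then $M_+\ge d/3$ by (2), and the current value of $\kappa$ lasts for $O(n/(d\alpha^2))$ expected steps. Given the start of a lull, the expected sum of $1/\max(\kappa,b^2)$ over its steps with $\kappa>0$ is therefore at most
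$$O\Big(\frac n{d\alpha^2}\Big)\Big(b^{-2}+\sum_{i=1}^M\frac{4M}i\Big)=O\Big(\frac{n\log n}{\alpha^2}\Big),\tag{5}$$
where we used $b^{-2}\le w\le d$.

To count the lulls, apply Claim 4.3 with $y=1/(2K)$. Let $t_1$ be the last step of a burst with $|u|\ge1/K$, let $t_2$ be the end of that burst, and let $t_3$ be the start of the next. There is no alarm strictly between $t_1$ and $t_3$, so $\Omega(d/K^2)$ members age in this time. The expected total number of ageing steps of members is $O(\alpha^2dT_0/n)$. Hence the expected number of lulls is $O(K^2\alpha^2T_0/n)$.

By (4) and (5), the expected sum of $|u|$ over the settled steps is $O(\varepsilon K^2T_0\log n)$. At these steps $|\Delta|=w|\psi(u)|=O(Kw|u|)$, and the lemma follows. □

*Proof of Theorem 3.1.* Cut time into slots of $\ell$ rounds, so that a waiting ant ends one attempt per slot. For every ant and slot, draw in advance an independent outcome, a success w.p. $\eta$, for the attempt that ends in this slot. Only attempts already under way at time $0$ are exempt.

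Consider the first $J=\lfloor T_0/(2n\eta)\rfloor$ slots. Except with probability $O(T_0n^2\eta)=O(n^{-8})$, the following hold:

- There are at most $T_0$ successes.
- No success lies in the first $3n$ slots, and no two lie within $3n$ slots of each other.
- Every execution of lines 2 to 5, including those caused by the initial configuration, ends within $n$ rounds.

For the last item, note that $K\le n^{1/11}$ and that a probe stops in each round w.p. at least $1/K$.

By symmetry, the owners of the successes are independent uniform ants, independent of the slots in which the successes occur. So after the first $3n$ slots we can couple the colony with the sequential process, with the above probability of failure. The gaps between successes are independent of that process and have mean $O(\ell/(n\eta))$ rounds. The first $3n$ slots and the failure event contribute $O(\ell J)$ to the expected regret. By Lemma 4.4,
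$$\mathbb E[R(\ell J)]=O\Big(\frac{\ell}{n\eta}\,kT_0K^3\sqrt w\log^2n\Big)=O\big(kK^3\sqrt w\log^2n\big)\cdot\ell J.$$
Finally, $\ell J\le n^{110}$. □

## B Missing Proofs of Section 5 and Proof of Theorem 3.3

*Proof of Lemma 5.1.* Let $z_1,\dots,z_N$ be the eigenvalues of $Q$, which lie in the closed unit disk. Let $m=\lfloor t/N\rfloor\ge N$, take $q$ from Theorem D.1, and write
$$F(z)=\prod_{j=1}^Nq(z_jz)=1+\sum_{i=1}^{Nm}a_iz^i.$$
Each polynomial $y^mq(z_j/y)$ vanishes at $y=z_j$. So $y^{Nm}F(1/y)$ is a multiple of the characteristic polynomial of $Q$. By the Cayley–Hamilton theorem, $g(t)=-\sum_ia_ig(t-i)$.

On the unit circle, $|F|\le e^{O(N/m)}\le1+\gamma$ with $\gamma=O(N^2/t)$. The function $1+\gamma-\operatorname{Re}F$ is nonnegative there and has mean $\gamma$. Its $i$-th Fourier coefficient is $-a_i/2$, so $|a_i|\le2\gamma$. □

*Proof of Lemma 5.2.* Put $h_t^\pm=f$ and $h_s^\pm=Ph_{s+1}^\pm\pm\varepsilon|Dh_{s+1}^\pm|$ for $s<t$. By induction, $0\le h_s^-\le P^{t-s}f\le h_s^+\le1$. Let $p_i^\pm=h_0^\pm(x_i)$.

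For a nondecreasing function $\Psi$, let $\Phi(q_1,\dots,q_n)$ be the expectation of $\Psi$ at a sum of independent Bernoulli variables with means $q_i$. This function is affine and nondecreasing in each coordinate. Let $X_s^i$ be the state of ant $i$. Given the past, the ants move independently, and $h_{s+1}^+(X_{s+1}^i)$ has mean at most $h_s^+(X_s^i)$. So $\Phi(h_s^+(X_s^1),\dots,h_s^+(X_s^n))$ is a supermartingale, which gives $W_t\preceq W^+$. In the same way, $W^-\preceq W_t$.

The number $p_i^\pm$ is the probability of working at time $t$ for a chain that starts at $x_i$ and has kernels $P+\Theta_sD$, for suitable diagonal matrices with $|\Theta_s|\le\varepsilon$. Run an independent blind copy from $x_i$ next to it. Lemma D.6 applies to the pair, with the matrices $P\otimes P$ and $D\otimes P$ on $S^2$ states.

Consider the function $f(y)-f(y')$ on pairs. At time $t$ it has mean $p_i^\pm-p_i(t)$ for the perturbed pair and mean $0$ for the unperturbed pair. For the unperturbed pair, its absolute value has mean $2p_i(s)(1-p_i(s))$ at time $s$. Therefore
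$$|p_i^\pm-p_i(t)|\le\frac{2\varepsilon\Lambda}{t+1}\sum_{s\le t}p_i(s)(1-p_i(s)).$$
Summing over $i$ completes the proof. □

*Proof of Theorem 3.3.* Let $d'=d+\lceil\sqrt w\rceil$. For a large constant $c$, put
$$A=\frac{\sqrt w}{S^c\ln(nT)},\qquad\varepsilon=\frac5{\sqrt w}.$$
We may assume that $A\ge1$, and we show that $\rho\ge A/S^{O(1)}$. Exponents written as $O(1)$ do not depend on $c$. Note that $\varepsilon\Lambda\le\varepsilon\Lambda A\le S^{O(1)-c}$.

For a configuration, let $e(t)=\mathbb EW_t^0-d$. Let $\tau\in\{0,1,\dots,\infty\}$ be the first $t$ with $|e(t)|>A$ or $v(t)>A^2$. This is a deterministic function of the configuration.

**Step 1: the colony follows the blind colony.** Let the demand be $\hat d\in\{d,d'\}$. Define the *clipped* colony by truncating $\theta_t$ to $[-\varepsilon,\varepsilon]$. It agrees with the real colony up to and including the first time at which $|\Delta|>10\sqrt w$.

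For $t<\min(\tau,T)$, the variables $W^\pm$ of Lemma 5.2 have mean within $2A$ of $d$ and variance at most $2A^2$. By Bernstein's inequality, the clipped colony satisfies
$$\mathbb P\big[|W_t-d|>5\sqrt w\big]\le2\exp\Big(-\frac{9w}{4A^2+2\sqrt w}\Big)\le(nT)^{-S^c}.$$
Since $|d'-d|\le2\sqrt w$, the real and clipped colonies agree through time $\min(\tau,T)$, except with probability $T(nT)^{-S^c}$. Up to that time, their values of $\mathbb E|\Delta_t|$ differ by at most $S^{-c}$.

The clipped load and $W_t^0$ both lie stochastically between $W^-$ and $W^+$. Couple all four through their quantiles. The clipped load and $W_t^0$ then differ by at most $W^+-W^-$. So for every $t\le\min(\tau,T)$ with $v(t)\le A^2$, the real colony satisfies
$$\mathbb E|W_t-\hat d|\;\ge\;\mathbb E|W_t^0-\hat d|-4\varepsilon\Lambda A^2-S^{-c}\;\ge\;\mathbb E|W_t^0-\hat d|-AS^{-c/2}.\tag{6}$$

Suppose that some configuration has $\tau\ge T$, and start there with demand $d'$. By (6), the expected regret at every time $t<T$ is at least $\sqrt w-2A\ge A$, and we are done. From now on, every configuration has $\tau<T$, and the demand is $d$. We claim that from every configuration,
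$$\sum_{t\le\tau}\mathbb E|\Delta_t|\ge(\tau+1)\,A/S^{O(1)}.\tag{7}$$

**Step 2: proof of (7) for $\tau\ge S^4$.** The function $e$ has the form required by Lemma 5.1, with the matrix $P$ and $h=f-d/n$. So does $v$, with the matrix $P\otimes P$ and $h(y,y')=f(y)(1-f(y'))$. By the definition of $\tau$,
$$\sum_{t<\tau}\max\big(|e(t)|,\,v(t)/A\big)\ge(\tau+1)\,A/O(S^4).$$

For $t<\tau$, the variable $Y=W_t^0-\mathbb EW_t^0$ satisfies $\mathbb EY^4\le3v(t)^2+v(t)\le4A^2v(t)$. Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ gives $\mathbb E|Y|\ge v(t)/(2A)$. Since $\mathbb E|Y|\le2\,\mathbb E|W_t^0-d|$, we obtain
$$\mathbb E|W_t^0-d|\ge\max\big(|e(t)|,\,v(t)/(4A)\big).$$
For large $c$, these two displays and (6) give (7).

**Step 3: proof of (7) for $\tau<S^4$.** It suffices to show that $\mathbb E|\Delta_\tau|\ge A/4$. If $v(\tau)\le A^2$, then $|e(\tau)|>A$, and (6) applies at $t=\tau$. So let $v(\tau)>A^2$, and consider the clipped colony.

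For $p\in[0,1]^n$, put $\chi(p)=\prod_j(1-p_j+p_je^{\mathrm i/A})$ and $V(p)=\sum_jp_j(1-p_j)$. The $j$-th factor has modulus at most $\exp(-0.45\,p_j(1-p_j)/A^2)$. Let $h_s=P^{\tau-s}f$ and
$$Z_s=\chi\big(h_s(X_s^1),\dots,h_s(X_s^n)\big).$$
Then $|Z_0|\le e^{-0.45}$ and $Z_\tau=e^{\mathrm iW_\tau/A}$.

Given the past, $Z_s=\chi(p)$ and $Z_{s+1}$ has mean $\chi(p+\theta_sq)$, where $p_j=h_s(X_s^j)$ and $q_j=Dh_{s+1}(X_s^j)$. Since $p_j\pm q_j\in[0,1]$, we have $|q_j|\le\min(p_j,1-p_j)\le2p_j(1-p_j)$. For $|\theta|\le1/2$, each term of $V(p+\theta q)$ is thus at least a quarter of the corresponding term of $V(p)$. Consequently,
$$\Big|\frac{\partial}{\partial\theta}\chi(p+\theta q)\Big|\le\frac{4V(p)}A\exp\Big(-\frac{V(p)}{10A^2}\Big)\le15A.$$
It follows that $|\mathbb EZ_\tau|\le e^{-0.45}+15A\varepsilon\tau\le0.7$, and hence
$$\mathbb E|\Delta_\tau|\ge A\,\mathbb E\big|Z_\tau-e^{\mathrm id/A}\big|\ge0.3A.$$
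Passing to the real colony loses at most $S^{-c}$.

**Step 4: tiling.** Cut the execution into consecutive windows, where a window that starts in a given configuration has length $\tau+1$ for that configuration. The windows that start before time $T$ cover $[0,T)$ and lie within $[0,2T)$. By (7) and the strong Markov property,
$$2\rho T\ge\mathbb E[R(2T)]\ge TA/S^{O(1)}.\qquad\square$$

## C Bursts - Proof of Theorem 3.4

Restrict the automaton to a closed irreducible class of $P$. This class is also closed under $P_L$ and $P_O$. Let $\pi$ be its stationary distribution under $P$.

Fix a state $y$ in the class. From any state of the class, the expected hitting time of $y$ under $P$ is at most $H=S(2/p)^S$. Let $h(x)$ be the expected sum of $f-\pi f$ before hitting $y$ from $x$. Then $h-Ph=f-\pi f$ and $|h|\le H$, and so $|Dh|\le H$.

One of the two demands satisfies $|d/n-\pi f|\ge1/8$. For this demand, take a stationary distribution of the colony with all ants in the class. By Definition 2.1, it has $\mathbb E|\Delta|\le\rho\le n/16$.

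Let $X_0,X_1$ be consecutive states of a uniformly random ant. Let $\mathcal F$ be generated by the choice of the ant and the configuration at time $0$, and write $\theta=\theta_0$. Then
$$\mathbb E[h(X_1)-h(X_0)\mid\mathcal F]=\pi f-f(X_0)+\theta\,Dh(X_0).$$
The left side has mean zero. So $J=\mathbb E|\theta\,Dh(X_0)|$ satisfies $J\ge|\mathbb EW/n-\pi f|\ge1/16$. By Lemma D.3,
$$\mathbb E|h(X_1)-h(X_0)|\le S(1+J).$$

If $|\theta|\le1/(100S)$, then $|D|\le2(P+\theta D)$. The rows of $D$ sum to zero, so in this case $|Dh(X_0)|\le2\,\mathbb E[\,|h(X_1)-h(X_0)|\mid\mathcal F]$. With $\beta=\mathbb P[|\theta|>1/(100S)]$ we get
$$J\le\frac{1+J}{50}+\beta H.$$
Hence $\beta H\ge0.98/16-0.02\ge1/25$. Finally, $|\theta|>1/(100S)$ implies $|\Delta|>w/(50S)$. □

## D Auxiliary Tools

**Theorem D.1** ([9]). *For every $m\ge1$ there is a polynomial $q$ of degree at most $m$ with $q(0)=1$, $q(1)=0$ and $\max_{|z|\le1}|q(z)|=\sec^{m+1}\big(\frac\pi{2m+2}\big)=e^{O(1/m)}$.*

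**Lemma D.2** (after [3]). *If $(c_i)_{i\ge0}$ is absolutely summable and the Hankel matrix $(c_{i+j})$ has rank at most $N$, then $\sum_i|c_i|\le2N\max_{|z|=1}|\sum_ic_iz^i|$.*

*Proof.* The maximum bounds the operator norm of the Hankel matrix, so $N$ times the maximum bounds its trace norm. The trace norm bounds the $\ell_1$ norms of the diagonal $(c_{2i})$ and of the superdiagonal $(c_{2i+1})$. □

The next lemma is a discrete form of the argument behind Tanaka's formula.

**Lemma D.3.** *Let $U,V$ be complex random variables with the same law, supported on at most $r$ points, and let $U$ be $\mathcal F$-measurable. Then $\mathbb E|V-U|\le r\,\mathbb E\big|\mathbb E[V\mid\mathcal F]-U\big|$.*

*Proof.* Let $\Phi(x)=\sum_c|x-c|$, where $c$ ranges over the support. Keep the term $c=U$ and apply convexity to the others. This gives
$$\Phi(V)-\Phi(U)\ge|V-U|+\operatorname{Re}\big(G(U)(V-U)\big)$$
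for a function $G$ with $|G|\le r$. The left side has mean zero. □

In the remaining lemmas, $P$ is any $N\times N$ stochastic matrix with $N\ge2$, and $D$ is any real matrix with zero row sums and $|D|\le P$. Lemma D.4 is needed because $P$ may be periodic or nearly periodic.

**Lemma D.4.** *Let $X_0,X_1$ be consecutive states of a stationary chain with matrix $P$. Let $h$ be a complex function, let $|z|=1$, and put $\delta=\mathbb E|zPh(X_0)-h(X_0)|$. Then $\mathbb E|zh(X_1)-h(X_0)|=O(N^7\delta)$.*

*Proof.* Let $r_j=|h(X_j)|$. The function $P|h|-|h|$ has mean zero and is at least $-|zPh-h|$. Its mean absolute value is thus at most $2\delta$, and Lemma D.3 gives
$$\mathbb E|r_1-r_0|\le2N\delta.\tag{8}$$

Write $h=|h|e^{\mathrm i\phi}$ and $z=e^{\mathrm i\omega}$. Let $\Gamma\in(-\pi,\pi]$ be congruent to $\omega+\phi(X_1)-\phi(X_0)$ modulo $2\pi$. Then
$$r_1e^{\mathrm i\Gamma}-r_0=e^{-\mathrm i\phi(X_0)}\big(zh(X_1)-h(X_0)\big),$$
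and the mean of this variable has modulus at most $\delta$. With (8), we get $|\mathbb E\,r_0(e^{\mathrm i\Gamma}-1)|\le3N\delta$. Take real and imaginary parts, and use $1-\cos\Gamma\ge2\Gamma^2/\pi^2$ and $|\Gamma-\sin\Gamma|\le\Gamma^2$. This yields
$$\mathbb E\,r_0\Gamma^2=O(N\delta),\qquad|\mathbb E\,r_0\Gamma|=O(N\delta).\tag{9}$$

By Dirichlet's approximation theorem, $\omega=2\pi a/q+\xi$ with integers $a$ and $1\le q\le2N$, and with $|\xi|\le\pi/(qN)$. Modulo $2\pi/q$, the $N$ values of $\phi$ leave a gap of length at least $2\pi/(qN)$. So they have representatives $\tilde\phi(x)=O(1)$ in an interval of length $2\pi/q-2\pi/(qN)$.

The variable $\Gamma'=\xi+\tilde\phi(X_1)-\tilde\phi(X_0)$ is congruent to $\Gamma$ modulo $2\pi/q$ and satisfies $|\Gamma'|\le2\pi/q-\pi/(qN)$. So either $\Gamma'=\Gamma$ or $|\Gamma|\ge\pi/(qN)$. In both cases $|\Gamma-\Gamma'|\le4N^4\Gamma^2$, and (9) gives $|\mathbb E\,r_0\Gamma'|=O(N^5\delta)$. By stationarity and (8),
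$$\mathbb E\,r_0\big(\tilde\phi(X_1)-\tilde\phi(X_0)\big)=\mathbb E\,(r_0-r_1)\tilde\phi(X_1)=O(N\delta).$$
Therefore $|\xi|\,\mathbb Er_0=O(N^5\delta)$.

Let $\zeta=e^{2\pi\mathrm ia/q}$, and let $I$ be independent and uniform on $\{1,\dots,q\}$. Apply Lemma D.3 with $U=\zeta^Ih(X_0)$, $V=\zeta^{I+1}h(X_1)$ and $\mathcal F=\sigma(I,X_0)$. It gives
$$\mathbb E|\zeta h(X_1)-h(X_0)|\le qN\big(\delta+|\xi|\,\mathbb Er_0\big)=O(N^7\delta).$$
Replacing $\zeta$ by $z$ adds at most $|\xi|\,\mathbb Er_0$. □

**Lemma D.5.** *Let $\sigma\ge0$ be a row vector and $\beta\in[1/2,1)$, with $\beta\sigma P\le\sigma$. Then for every $f\ge0$,*
$$\sum_x\sigma(x)\sum_{i\ge0}\beta^i|DP^if(x)|=O(N^9)\,\sigma f.$$

*Proof.* We may assume that $\sigma$ has total mass $1$. Add a state $\partial$. From an old state, the new chain moves by $P$ w.p. $\beta$ and goes to $\partial$ otherwise. From $\partial$, it moves to the distribution $(\sigma-\beta\sigma P)/(1-\beta)$. The measure $\sigma$, extended by mass $1-\beta$ at $\partial$, is stationary for this chain.

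For $|z|=1$, let $h=\sum_i(\beta z)^iP^if$ and $h(\partial)=0$. On the old states, $z\beta Ph-h=-f$. The state $\partial$ contributes at most $(\sigma-\beta\sigma P)\sum_i\beta^iP^if=\sigma f$ to the quantity $\delta$ of Lemma D.4. So $\delta\le2\sigma f$, and
$$\sum_{x,y}\sigma(x)P(x,y)\,|zh(y)-h(x)|=O(N^7)\,\sigma f.$$
Since $zDh(x)=\sum_yD(x,y)(zh(y)-h(x))$, this bounds $\sigma(x)|Dh(x)|$ for every $x$ and $z$. Apply Lemma D.2 to $c_i=\sigma(x)\beta^iDP^if(x)$, and sum over $x$. □

**Lemma D.6.** *There is a $\Lambda=N^{O(1)}\ln(T+2)$ such that the following holds if $\varepsilon\Lambda\le1$. Let $\mu_0=\nu_0$ be a distribution, and let $\mu_{s+1}=\mu_sP$ and $\nu_{s+1}=\nu_s(P+\Theta_sD)$, where each $\Theta_s$ is diagonal with $|\Theta_s|\le\varepsilon$. Put $\bar\mu_t=\frac1{t+1}\sum_{s\le t}\mu_s$. Then $|\nu_t-\mu_t|\le\varepsilon\Lambda\bar\mu_t$ entrywise for all $t\le T$.*

*Proof.* Lemma 5.1 gives $\mu_s\le L\bar\mu_s$ for $s\ge N^2$, and this is trivial for smaller $s$. We use induction on $t$, so we may assume that $\nu_s\le2L\bar\mu_s$ for all $s<t$.

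Partition $\{0,\dots,t-1\}$ into $O(L\ln(T+2))$ blocks $[a,b]$. The times below $L$ are singletons, and all other blocks satisfy $b-a\le b/L$. Telescoping gives
$$\nu_t-\mu_t=\sum_{[a,b]}e_{a,b}\,P^{t-1-b},\qquad e_{a,b}=\sum_{s=a}^b\nu_s\Theta_sDP^{b-s}.$$

We claim that $|e_{a,b}|=O(\varepsilon LN^9)\,\bar\mu_{b+1}$. For a singleton, $|e_{b,b}|\le\varepsilon\nu_bP\le4\varepsilon L\bar\mu_{b+1}$. For any other block, put $\sigma=\bar\mu_b$. By Lemma 5.1,
$$\sigma P\le\sigma+\frac{\mu_{b+1}}{b+1}\le\Big(1+\frac L{b+1}\Big)\sigma.$$
So Lemma D.5 applies with $\beta=(1+L/(b+1))^{-1}$. For $s\in[a,b]$ we have $\beta^{b-s}\ge1/e$ and $\nu_s\le4L\sigma$. Taking for $f$ the indicator of a single state gives $|e_{a,b}|=O(\varepsilon LN^9)\,\sigma$. As $\sigma\le2\bar\mu_{b+1}$, the claim follows.

Finally, $\bar\mu_{b+1}P^{t-1-b}$ is the average of $\mu_s$ over $s\in[t-1-b,t]$. If this window contains at least half of $\{0,\dots,t\}$, the average is at most $2\bar\mu_t$. Otherwise, every $s$ in the window satisfies $\mu_s\le L\bar\mu_s\le2L\bar\mu_t$. Summing over the blocks gives
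$$|\nu_t-\mu_t|=O\big(\varepsilon L^3N^9\ln(T+2)\big)\,\bar\mu_t$$
with an absolute constant. This defines $\Lambda$ and closes the induction. □
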